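\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|#1|_{\mathbb T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Diophantine Turnpike Rates for a Class of LQ Optimal Control Problems with Boundary Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

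\begin{abstract}
We study the largest number $N_\eps$ of steps that an optimal pair of a constrained LQ problem can spend at squared distance more than $\eps$ from a reference on the boundary of the constraint set. For a controllable system made of $d$ nonresonant undamped oscillators and an integrator, with a strictly convex cost and either second-order cone or polyhedral constraints, we prove that $N_\eps=O(\eps^{-\tau/(2\tau+4)})$ if and only if the frequencies are Diophantine with exponent $\tau$. With three states, every exponent in $[1/6,1/2]$ occurs for a dense set of frequencies. A separate example attains the bound $O(1/\eps)$ given by strict dissipativity.
\end{abstract}

\section{Introduction}
An Optimal Control Problem (OCP) has the turnpike property when its solutions remain near a fixed reference except during a period that does not grow with the horizon. The notion comes from mathematical economics \cite{DSS} and is now a standard tool in control theory, in particular for Model Predictive Control \cite{Gr13}; see \cite{TZ} for a survey. In discrete time, its strength is measured by the largest number $N_\eps$ of steps at which an optimal pair has squared distance more than $\eps$ from the reference.

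Bounds on $N_\eps$ are usually derived from a strict form of the dissipativity of Willems \cite{Wi}, as in \cite{Gr13}. The papers \cite{DGSW,GG} give conditions for the exponential turnpike property, which yields $N_\eps=O(\log(1/\eps))$. For constrained Linear Quadratic (LQ) problems, the sufficient conditions of \cite{GG} place the reference in the interior of the constraint set. References that saturate a control constraint are treated in continuous time in \cite{EKPZ}, without an exponential rate. Li and Guglielmi \cite{LG} allow any convex constraint set. They obtain strict dissipativity from detectability and the KKT conditions, and under a stabilizability assumption their argument gives $N_\eps=O(1/\eps)$.

This leaves a wide gap between interior and boundary references, and \cite[Remark 3]{Tr} points out that the usual route to exponential estimates is not available at the boundary. Slower rates are known for problems with unobserved drifting coordinates \cite{Tr}, for degenerate costs \cite{FLT}, and for infinite dimensional systems with weak controllability or observability \cite{HZ,ZT}. None of these mechanisms is present in a controllable finite dimensional problem with positive definite weights.

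We show that for such a problem the rate at a boundary reference can be an arithmetic quantity. We consider $d$ nonresonant undamped oscillators driven by a one-sided thruster with a refillable tank. The system is controllable, the weights are identity matrices, Slater's condition holds, and every feasible state can be steered to the reference in a fixed number of steps. For this family, with initial states in the unit ball, we prove the following.
\begin{itemize}
\item Under either second-order cone or polyhedral constraints, $N_\eps=O(\eps^{-\tau/(2\tau+4)})$ if and only if the frequency vector is Diophantine with exponent $\tau$ (Theorem \ref{thm:iff}). The turnpike exponent is therefore $d/(2d+4)$ for almost all frequencies and $1/2$ on a residual set.
\item Under the second-order cone constraints, we find $N_\eps$ up to a constant factor for all Diophantine frequencies (Theorem \ref{thm:exact}). For one oscillator whose frequency has continued fraction denominators $q_n$, the result reads
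\begin{equation}\label{cf}
N_\eps\asymp\max_{n\geq0}\ \min\Big\{q_{n+1},\ \frac{1}{q_n^2\sqrt\eps}\Big\}.
\end{equation}
If this frequency is badly approximable, optimal trajectories decay at the rate $k^{-3}$, which is sharp for every nonzero initial state on the boundary of the cone (Proposition \ref{prop:single}).
\end{itemize}
We also give a problem with two states that satisfies the hypotheses of \cite{LG} and has $N_\eps\asymp1/\eps$, so the general bound cannot be improved. We know of no earlier LQ problem whose turnpike rate has been shown to depend on the Diophantine type of an eigenvalue.

The geometry of our family, a rotation about the axis of a circular cone, is taken from \cite[Example 14]{LG}. We remove the damping and let the input act on the oscillator. An optimal trajectory then has to choose between wasting fuel and waiting for a favorable phase, and the proofs quantify this choice. The averaging step in Proposition \ref{prop:upper} is a familiar one in turnpike theory, see \cite{Gr13,Gu}. The arithmetic of frequencies has appeared before in counting switches of time-optimal controls \cite{DOM} and in positivity problems for linear recurrences \cite{OW}.

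Section \ref{sec:setting} introduces the problem and the Diophantine notions. Section \ref{sec:steer} verifies the structural hypotheses and estimates the cost of reaching the reference. Section \ref{sec:main} contains the main results and ends with three examples, the last of which shows that the stabilizability assumption of \cite{LG} needs a small addition.

\section{Mathematical setting}\label{sec:setting}
As in \cite{LG}, we minimize $\sum_{k=0}^{N-1}\ell(x(k),u(k))$, where $\ell$ is a convex quadratic function, subject to
\[
x(k+1)=Ax(k)+Bu(k),\quad (x(k),u(k))\in S\quad(0\leq k<N),\qquad x(0)=x_0,\quad x(N)\in X.
\]
Here $S=\{g\leq0\}$ for a convex function $g$, and $X$ is the projection of $S$ to the state space. Pairs satisfying these constraints are called admissible. The optimal pair is written $(x_N^*(\cdot,x_0),u_N^*(\cdot,x_0))$. The reference $(x_e,u_e)$ is the constrained optimal steady state, that is, the minimizer of $\ell$ among the steady states in $S$.

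\begin{defn}
Given an initial set $X_{\rm tp}\subset X$ and $\eps>0$, we put
\[
N_\eps:=\sup_{N\geq1,\ x_0\in X_{\rm tp}}\#\big\{0\leq k<N\ \big|\ \|x_N^*(k,x_0)-x_e\|^2+\|u_N^*(k,x_0)-u_e\|^2>\eps\big\}.
\]
The \emph{turnpike exponent} is the infimum of all $\sigma>0$ such that $N_\eps=O(\eps^{-\sigma})$ as $\eps\to0$.
\end{defn}

The measure turnpike property means that $N_\eps<\infty$ for all $\eps>0$. The hypotheses of \cite[Corollary 11(b)]{LG} are detectability, the KKT conditions at $(x_e,u_e)$, and \cite[Assumption 1]{LG}. The latter asks for admissible trajectories from all $x_0\in X_{\rm tp}$ that converge to $x_e$ with a common exponential bound.

We now define our family. Fix $d\geq1$ and a \emph{nonresonant} $\theta\in\R^d$, which means that $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. Write $\chi(t):=\exp(2\pi\sqrt{-1}\,t)$. The state is $x=(y,\gamma)\in\mathbb C^d\times\R$, a space that we identify with Euclidean $\R^{2d+1}$ through the norm $\|x\|^2=\frac1d\sum_j|y_j|^2+\gamma^2$. The control is $u=(b,w)\in\R^2$, and
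\begin{equation}\label{model}
\begin{gathered}
y_j(k+1)=\chi(\theta_j)\big(y_j(k)-b(k)\big),\qquad \gamma(k+1)=\gamma(k)-b(k)+w(k),\\
\ell(x,u)=\|x\|^2+\|u\|^2+2w,\qquad S=X\times[0,\infty)^2,\qquad X_{\rm tp}=\{x\in X\mid\|x\|\leq1\}.
\end{gathered}
\end{equation}
One may think of $\gamma$ as the fuel level, $b$ as the thrust and $w$ as the refill. The state constraint $X$ is one of the two cones
\[
\calL:=\{x\mid |y_j|\leq\gamma\ \text{for all }j\}\quad\subset\quad\calP:=\{x\mid |\re y_j|\leq\gamma\ \text{for all }j\}.
\]
Below, $C$ denotes positive constants that may depend on $d$, $\theta$ and the exponent under discussion, but not on the horizon, the initial state, $\eps$ or any time variable. The symbol $\asymp$ denotes equality up to such constants for small $\eps$.

For $t\in\R$, let $\tn{t}$ be the distance from $t$ to $\Z$. For $\phi\in\R^d$, let $\tn{\phi}:=\max_j\tn{\phi_j}$.

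\begin{defn}
We say that $\theta$ is \emph{Diophantine with exponent} $\tau>0$, and write $\theta\in\calD_\tau$, if there is $c>0$ such that $\tn{q\cdot\theta}\geq c\|q\|_\infty^{-\tau}$ for all $q\in\Z^d\setminus\{0\}$. The \emph{covering radius} of an orbit of length $T\geq1$ is
\[
\rho(T):=\max_{\phi\in\R^d}\ \min_{0\leq k<T}\tn{k\theta-\phi}.
\]
\end{defn}

Any $T$ consecutive values of $k$ give the same radius. The function $\rho$ is nonincreasing and tends to zero by Kronecker's theorem. Comparing volumes gives
\begin{equation}\label{vol}
\rho(T)\geq\tfrac12T^{-1/d}.
\end{equation}
The following relation between the two notions is classical.

\begin{lem}\label{lem:transfer}
We have $\theta\in\calD_\tau$ if and only if $\rho(T)=O(T^{-1/\tau})$.
\end{lem}
\begin{proof}
We use the transference theorem \cite[Ch.~V, Theorem XVII]{Ca}, in the form of \cite[Lemma 3]{BL}. It provides $\kappa=\kappa(d)$ such that, if $\tn{q\cdot\theta}\geq\kappa/T$ for all integer vectors with $0<\|q\|_\infty\leq Y$, then every $\phi$ satisfies $\tn{k\theta-\phi}\leq\kappa/Y$ for some integer $|k|\leq T$. For $\theta\in\calD_\tau$ we may take $Y=(cT/\kappa)^{1/\tau}$, which proves one implication.

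Conversely, let $q\neq0$ and choose $\phi$ with $q\cdot\phi=\frac12$. Approximating $\phi$ by the orbit gives $\frac12\leq T\tn{q\cdot\theta}+\|q\|_1\rho(T)$. Hence
\begin{equation}\label{hole}
4T\tn{q\cdot\theta}\leq1\quad\Longrightarrow\quad\rho(T)\geq\frac1{4\|q\|_1}.
\end{equation}
If $\tn{q\cdot\theta}\leq\frac14$, take the largest such $T$. The assumed decay of $\rho$ gives $T\leq C\|q\|_\infty^\tau$, and so $\tn{q\cdot\theta}>\frac1{8T}\geq C^{-1}\|q\|_\infty^{-\tau}$.
\end{proof}

\section{Steering to the constrained optimal steady state}\label{sec:steer}
The matrix $A$ in \eqref{model} is orthogonal and preserves $\calL$, so it is convenient to use the rotating frame $\xi_k=(\eta_k,\gamma_k):=A^{-k}x(k)$. Put
\[
a(\phi):=\big(\chi(-\phi_1),\dots,\chi(-\phi_d),1\big)\in\calL,\qquad a_k:=a(k\theta),\qquad e:=(0,\dots,0,1).
\]
With $u_k=(b_k,w_k):=u(k)$, the dynamics become
\begin{equation}\label{rot}
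\xi_{k+1}=\xi_k-b_ka_k+w_ke.
\end{equation}
For both choices of $X$, the condition $\xi_k\in\calL$ implies $x(k)\in X$, which in turn implies $\gamma_k\geq0$. We shall often use that $8t^2\leq1-\cos2\pi t\leq2\pi^2t^2$ for $|t|\leq\frac12$, and that
\begin{equation}\label{acute}
0\leq\ip{\xi}{\xi'}\leq2\gamma\gamma'\qquad\text{for }\xi=(\eta,\gamma),\ \xi'=(\eta',\gamma')\in\calL.
\end{equation}
The \emph{fuel deficit} of $\xi=(\eta,\gamma)$ is $h(\xi):=\max\{0,\max_j|\eta_j|-\gamma\}$. Finally, we fix $T_0$ with $\rho(T_0)\leq\frac16$, and for $T\geq T_0$ we set
\[
\delta_T:=\frac1{\cos2\pi\rho(T)}-1\leq\min\{1,4\pi^2\rho(T)^2\}.
\]

\begin{lem}\label{lem:dec}
Let $T\geq T_0$, $k\geq0$ and $\xi=(\eta,\gamma)\in\calL$. There are $\beta_k,\dots,\beta_{k+T-1}\geq0$ such that
\[
\xi+\delta_T\gamma e=\sum_{i=k}^{k+T-1}\beta_ia_i,\qquad \sum_{i=k}^{k+T-1}\beta_i\leq2\gamma.
\]
\end{lem}
\begin{proof}
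Given $p\in\mathbb C^d$, write $p_j=|p_j|\chi(\phi_j)$ and choose $i\in[k,k+T)$ with $\tn{i\theta-\phi}\leq\rho(T)$. Then
\[
\sum_j\re\big(p_j\chi(-i\theta_j)\big)\geq(1+\delta_T)^{-1}\sum_j|p_j|.
\]
By separation, the convex hull of $a_k,\dots,a_{k+T-1}$ contains every $(\eta',1)$ with $\max_j|\eta_j'|\leq(1+\delta_T)^{-1}$. Multiplying by $(1+\delta_T)\gamma$ proves the claim.
\end{proof}

\begin{prop}\label{prop:hyp}
Let $X=\calL$ or $X=\calP$ in \eqref{model}.
\begin{enumerate}
\item[(a)] The pair $(A,B)$ is controllable, $B$ is injective, the constrained optimal steady state is $(0,0)\in\partial S$, and the interior of $S$ contains a steady state.
\item[(b)] Let $T\geq T_0$. From any $x(k)\in X$ there is an admissible pair that vanishes from time $k+T$ on, is bounded by $C\|\xi_k\|$, and has $\sum_{i\geq k}w_i\leq h(\xi_k)+C\rho(T)^2\|\xi_k\|$.
\end{enumerate}
In particular, all hypotheses of \cite[Corollary 11(b)]{LG} hold.
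\end{prop}
\begin{proof}
(a) The columns of $B$ are $-Aa_0$ and $e$. The reachable subspace is invariant under $A^{-1}$, so it contains $e$ and all $a_i=A^{-i}a_0$. By Lemma \ref{lem:dec} it contains $\calL$, and hence it is the whole space. The cost $\ell$ is positive on $S\setminus\{(0,0)\}$. An interior steady state is given by $b=w=1$, $y_j=\chi(\theta_j)/(\chi(\theta_j)-1)$ and $\gamma>\max_j|y_j|$.

(b) The point $\xi_k+h(\xi_k)e$ lies in $\calL$, and its last coordinate $\gamma'$ is at most $\sqrt d\,\|\xi_k\|$. Apply Lemma \ref{lem:dec} to it. Choose $b_i=\beta_i$ and $w_k=h(\xi_k)+\delta_T\gamma'$, and let all other controls be zero. For $i>k$ we get $\xi_i=\sum_{i\leq i'<k+T}\beta_{i'}a_{i'}\in\calL$, and the bounds follow.

Finally, the state weight is the identity, Slater's condition gives the KKT conditions, and (b) with $k=0$, $T=T_0$ gives \cite[Assumption 1]{LG}.
\end{proof}

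The admissible controls form a nonempty closed convex set on which the cost is strictly convex and coercive. Thus the optimal pair exists and is unique. For this pair, with $x_0\in X_{\rm tp}$, let
\[
J_k:=\sum_{i=k}^{N-1}\big(\|\xi_i\|^2+\|u_i\|^2+2w_i\big),
\]
so that $J_k$ is nonincreasing and vanishes for $k\geq N$. Tails of optimal pairs are optimal and $\ell\geq0$ on $S$. Proposition \ref{prop:hyp}(b) therefore gives
\begin{equation}\label{value}
J_k\leq2h(\xi_k)+C\big(\rho(T)^2\|\xi_k\|+T\|\xi_k\|^2\big),\qquad T\geq T_0,\quad k<N.
\end{equation}
Taking $T=T_0$, we obtain first $\|\xi_k\|^2\leq J_0\leq C$, and then
\begin{equation}\label{lip}
J_k\leq C\|\xi_k\|,\qquad k<N.
\end{equation}
Counting the times before and after $k$ separately, we also have
\begin{equation}\label{count}
N_\eps\leq k+\eps^{-1}\sup_{N,\,x_0}J_k,\qquad k\geq0.
\end{equation}
The next lemma shows that the term $2h(\xi_k)$ in \eqref{value} has to be paid soon after time $k$.

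\begin{lem}\label{lem:deficit}
For every admissible pair and all $k\geq0$, $T\geq1$ with $k+T\leq N$,
\[
\sum_{i=k}^{k+T-1}w_i\geq h(\xi_k)-C\rho(T)^2\|\xi_k\|.
\]
\end{lem}
\begin{proof}
We may assume that $h(\xi_k)=|\eta_{k,j}|-\gamma_k>0$ for some $j$. Choose $l\in[k,k+T)$ such that $\re(\chi(l\theta_j)\eta_{k,j})\geq|\eta_{k,j}|\cos2\pi\rho(T)$. The functional $f(\eta,\gamma)=\gamma-\re(\chi(l\theta_j)\eta_j)$ is nonnegative on $\calL$, and $f(e)=1$. Moreover, $f(\xi_l)\geq0$ because $x(l)\in\calP$. By \eqref{rot}, $\sum_{i=k}^{l-1}w_i\geq-f(\xi_k)\geq h(\xi_k)-2\pi^2\rho(T)^2|\eta_{k,j}|$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $X=\calL$ or $X=\calP$, and suppose that $\rho(T)=O(T^{-\alpha})$ with $\alpha\geq0$. Then $J_k\leq Ck^{-1-4\alpha}$ for $k\geq1$, and $N_\eps=O(\eps^{-1/(2+4\alpha)})$.
\end{prop}
\begin{proof}
Note that $\alpha\leq1$ by \eqref{vol}. For $T\geq T_0$ and $i+T\leq N$, estimate \eqref{value} and Lemma \ref{lem:deficit} give
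\[
J_{i+T}\leq J_i-2\sum_{i'=i}^{i+T-1}w_{i'}\leq C\big(\rho(T)^2\|\xi_i\|+T\|\xi_i\|^2\big)\leq C\Big(T\|\xi_i\|^2+\frac{\rho(T)^4}T\Big).
\]
If $k+(L+1)T\leq N$, then some $i\in[k,k+LT)$ satisfies $\|\xi_i\|^2\leq J_k/(LT)$. For a large fixed integer $L$ we conclude that
\[
J_{k+(L+1)T}\leq2^{-6}J_k+C\rho(T)^4/T.
\]
This is trivially true if $k+(L+1)T>N$. Apply it with $T=2^nT_0$ and $k=k_n:=(L+1)(2^n-1)T_0$. Since $1+4\alpha\leq5$, the numbers $z_n:=2^{n(1+4\alpha)}J_{k_n}$ satisfy $z_{n+1}\leq z_n/2+C$, so they are bounded. The first claim follows by monotonicity. The second follows from \eqref{count} with $k=\lceil\eps^{-1/(2+4\alpha)}\rceil$.
\end{proof}

\section{Main results}\label{sec:main}
The lower bounds use the linear functionals
\[
f_\phi(\eta,\gamma):=\gamma-\frac1d\sum_j\re\big(\chi(\phi_j)\eta_j\big),\qquad\phi\in\R^d.
\]
They satisfy $f_\phi\geq-h$, $f_\phi(e)=1$, $f_\phi(a(\phi))=0$ and $f_\phi(a_i)\geq\frac8d\tn{i\theta-\phi}^2$. Applying $f_\phi$ to \eqref{rot}, we see that every admissible pair starting at $x_0=ra(\phi)$, $r>0$, satisfies
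\begin{equation}\label{waste}
h(\xi_k)+\sum_{i<k}w_i\ \geq\ -f_\phi(\xi_k)+\sum_{i<k}w_i\ \geq\ \frac8d\sum_{i<k}\tn{i\theta-\phi}^2\,b_i,\qquad k\leq N.
\end{equation}

\begin{thm}\label{thm:iff}
Consider problem \eqref{model} with nonresonant $\theta\in\R^d$ and with $X=\calL$ or $X=\calP$. For every $\tau>0$,
\[
N_\eps=O\big(\eps^{-\tau/(2\tau+4)}\big)\qquad\Longleftrightarrow\qquad\theta\in\calD_\tau.
\]
\end{thm}
\begin{proof}
If $\theta\in\calD_\tau$, the bound follows from Lemma \ref{lem:transfer} and Proposition \ref{prop:upper} with $\alpha=1/\tau$.

Conversely, let $\sigma:=\tau/(2\tau+4)<\frac12$ and suppose that $N_\eps\leq C\eps^{-\sigma}$ for small $\eps$. By \eqref{count} with $k=0$, such a bound then holds for all $\eps>0$.

We first show that the optimal cost is small near the origin. Fix $\phi$ and $N$. For $0<r\leq\frac12$, consider the optimal pair starting at $ra(\phi)\in X_{\rm tp}$. Write its cost as $V(r)=E(r)+2W(r)$, where $E(r)$ is the quadratic part and $W(r)=\sum_iw_i$. By \eqref{lip} we have $W(r)\leq Cr$, and $\gamma_N\geq0$ gives $\sum_ib_i\leq r+W(r)\leq Cr$. Hence $\|\xi_i\|^2+\|u_i\|^2\leq Cr^2$ for all $i<N$, and the layer cake formula yields
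\[
E(r)\leq\int_0^{Cr^2}N_\eps\,d\eps\leq Cr^{2-2\sigma}.
\]
Since $S$ is a cone, twice the optimal pair for $r/2$ is admissible for $r$. Thus $V(r)\leq4E(r/2)+4W(r/2)=2V(r/2)+2E(r/2)$, and so
\[
\frac{V(r)}r\leq\frac{V(r/2)}{r/2}+Cr^{1-2\sigma}.
\]
The zero control shows that $V(r)\leq2Nr^2$, so $V(r)/r\to0$ as $r\to0$. Summing over dyadic scales, we obtain
\begin{equation}\label{smallW}
2W(r)\leq V(r)\leq Cr^{2-2\sigma},
\end{equation}
with $C$ independent of $r$, $\phi$ and $N$.

Now let $T$ be large and $r:=C_1T^{-1/(2\sigma)}\leq\frac12$, where the constant $C_1$ is chosen so that $N_{r^2/4}<T$. Choose $\phi$ with $\tn{i\theta-\phi}\geq\rho(T)$ for all $0\leq i<T$, and let $N>T$. The optimal pair starting at $ra(\phi)$ has $\|\xi_k\|\leq r/2$ for some $k<T$. Then $\gamma_k\leq r/2$, which forces $\sum_{i<k}b_i\geq r/2$. We combine \eqref{waste} with Lemma \ref{lem:deficit}, applied on the interval $[k,k+N-T)$, and get
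\[
W(r)\geq\frac4d\rho(T)^2r-C\rho(N-T)^2r.
\]
Using \eqref{smallW} and letting $N\to\infty$ gives $\rho(T)^2\leq Cr^{1-2\sigma}\leq CT^{-2/\tau}$. By Lemma \ref{lem:transfer}, $\theta\in\calD_\tau$.
\end{proof}

For the cone $\calL$ we can describe $N_\eps$ at every scale. For small $\eps$, let $T_\eps$ be the largest integer $T\geq1$ with
\[
d\,T\sqrt\eps\leq4\rho(T)^2.
\]
We shall use the first-order optimality condition: if $(\xi,u)$ is optimal and $(\wt\xi,\wt u)$ is admissible with the same initial state, then
\begin{equation}\label{VI}
\sum_{i=0}^{N-1}\Big(\ip{\xi_i}{\wt\xi_i-\xi_i}+\ip{u_i}{\wt u_i-u_i}+\wt w_i-w_i\Big)\geq0.
\end{equation}

\begin{thm}\label{thm:exact}
Consider problem \eqref{model} with nonresonant $\theta\in\R^d$ and $X=\calL$. For all small $\eps$,
\[
N_\eps\geq T_\eps\geq\big\lfloor(d^2\eps)^{-d/(2d+4)}\big\rfloor.
\]
If in addition $\theta\in\calD_\tau$ for some $\tau$, then $N_\eps\asymp T_\eps$.
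\end{thm}
\begin{proof}
The second inequality follows from \eqref{vol}. For the first, take $N=T_\eps$, $r=\sqrt\eps$ and $x_0=ra(\phi)$, where $\tn{i\theta-\phi}\geq\rho(N)$ for all $0\leq i<N$. Any admissible pair has $h(\xi_N)=0$, so \eqref{waste} gives $\sum_iw_i\geq\frac8d\rho(N)^2\sum_ib_i$. By \eqref{rot} and \eqref{acute},
\[
\|\xi_k\|^2\geq\|x_0\|^2+2\ip{x_0}{\xi_k-x_0}\geq2r^2-4r\sum_ib_i.
\]
The cost of the pair is therefore at least
\begin{equation}\label{idle}
2Nr^2+\Big(\frac{16}d\rho(N)^2-4Nr\Big)\sum_ib_i\geq2Nr^2.
\end{equation}
Hence the zero control is optimal. Its trajectory has $\|\xi_k\|^2=2\eps$ for all $k$, so $N_\eps\geq T_\eps$.

Now assume that $\theta\in\calD_\tau$, and put $\alpha:=1/\tau\in(0,1]$. Let $T\geq T_0$, $k\geq T$ and $l:=k+T<N$. We compare an optimal pair with one that adds extra thrust on $[k,l)$ and reaches the origin at time $l$. Let $\beta_k,\dots,\beta_{l-1}$ be given by Lemma \ref{lem:dec} for the point $\xi_l$. Keep the optimal control before time $k$, and set
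\[
\wt b_i:=b_i+\beta_i\quad(k\leq i<l),\qquad\wt w_k:=\delta_T\gamma_l+\sum_{i=k}^{l-1}w_i\leq\delta_T\gamma_l+J_k.
\]
All remaining controls are zero. Then $\wt\xi_i=0$ for $i\geq l$, and $\wt\xi_i=\sum_{i\leq i'<l}\wt b_{i'}a_{i'}\in\calL$ for $k<i<l$, so the new pair is admissible.

For $k\leq i<l$, the difference $\wt\xi_i-\xi_i$ is the sum of an element of $-\calL$ and a vector $te$ with $0\leq t\leq\wt w_k$. Thus $\ip{\xi_i}{\wt\xi_i-\xi_i}\leq\wt w_k\gamma_i$ by \eqref{acute}. The terms with $i\geq l$ in \eqref{VI} add up to at most $-J_l/2$. Therefore
\[
\frac{J_l}2\leq\wt w_k\Big(w_k+\sum_{i=k}^{l-1}\gamma_i\Big)+\sum_{i=k}^{l-1}b_i\beta_i+\delta_T\gamma_l
\leq2\wt w_k\sqrt{TJ_k}+\big(2\sqrt{J_k}+\delta_T\big)\gamma_l.
\]
Since $k\geq T$, Proposition \ref{prop:upper} gives $\sqrt{TJ_k}\leq CT^{-2\alpha}$, and we arrive at
\begin{equation}\label{key}
J_l\leq p\gamma_l+\zeta,\qquad p:=C\big(\rho(T)^2+\sqrt{J_k}\big),\qquad\zeta:=CT^{-2\alpha}J_k.
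\end{equation}
Because $J$ is nonincreasing, \eqref{key} holds with the same $p$ and $\zeta$ for every $l\in[k+T,N)$.

Put $G_l:=J_l-\zeta$. If $G_{k+2T}>0$, then $k+2T<N$, and for $k+T\leq l<k+2T$ we have
\[
G_l-G_{l+1}\geq\gamma_l^2\geq G_lG_{l+1}/p^2.
\]
So $1/G_l$ increases by at least $p^{-2}$ in each of these steps, and $G_{k+2T}\leq p^2/T$. In all cases,
\[
J_{k+2T}\leq\frac{p^2}T+\zeta\leq C\frac{\rho(T)^4}T+C\big(T^{-1}+T^{-2\alpha}\big)J_k,\qquad k\geq T.
\]
For large $T$, the coefficient of $J_k$ is at most $T^{-\alpha/2}\leq\frac12$. Iterating $n:=\lceil10/\alpha\rceil$ times from $k=T$ and using \eqref{vol}, we get
\[
J_{(2n+1)T}\leq C\rho(T)^4/T+CT^{-5}\leq C\rho(T)^4/T.
\]
For $T=T_\eps+1$ the right-hand side is at most $CT\eps$, so \eqref{count} yields $N_\eps\leq CT_\eps$.
\end{proof}

\begin{cor}\label{cor:exp}
Let $\theta$ be nonresonant and $\omega(\theta):=\inf\{\tau\mid\theta\in\calD_\tau\}\in[d,\infty]$. For $X=\calL$ and for $X=\calP$, the turnpike exponent of \eqref{model} is
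\[
\sigma(\theta)=\frac{\omega(\theta)}{2\omega(\theta)+4},
\]
read as $\frac12$ when $\omega(\theta)=\infty$. Moreover:
\begin{enumerate}
\item[(a)] $\sigma(\theta)=d/(2d+4)$ for almost all $\theta$, and $\sigma(\theta)=\frac12$ on a residual set.
\item[(b)] If $d=1$, then $\sigma$ takes each value in $[\frac16,\frac12]$ on a dense set.
\item[(c)] If $d=1$, $X=\calL$ and $\omega(\theta)<\infty$, then \eqref{cf} holds.
\end{enumerate}
\end{cor}
\begin{proof}
Proposition \ref{prop:upper} with $\alpha=0$ gives $\sigma(\theta)\leq\frac12$, so the formula follows from Theorem \ref{thm:iff}.

(a) The Borel--Cantelli lemma gives $\omega(\theta)=d$ almost everywhere. For fixed $c$ and $\tau$, the Diophantine inequalities define a closed set without rational points, so $\{\omega<\infty\}$ is meager.

(b) Here $\omega(\theta)=\limsup_n\log q_{n+1}/\log q_n$. By choosing the tail of the continued fraction, this can be given any value in $[1,\infty]$.

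(c) The convergents $p_n/q_n$ satisfy $|q_n\theta-p_n|<1/q_{n+1}$. For $0\leq k<q_n$, the point $k\theta$ is thus within $1/q_n$ of $kp_n/q_n$, so $\rho(q_n)\leq3/(2q_n)$. Let $M_n$ denote the minimum in \eqref{cf}. Choosing $n$ with $q_n\leq T_\eps<q_{n+1}$, we get $T_\eps\leq9M_n$. Conversely, \eqref{hole} gives $\rho(T)\geq1/(4q_n)$ for $T\leq q_{n+1}/4$, and hence $T_\eps\geq\lfloor M_n/4\rfloor$ for every $n$. Now apply Theorem \ref{thm:exact}.
\end{proof}

\begin{rem}
Every member of the family has all the properties listed in Proposition \ref{prop:hyp}, yet $\sigma(\theta)$ is discontinuous at every nonresonant $\theta$. So controllability, observability, Slater's condition and finite-time stabilizability do not determine the turnpike exponent at a boundary reference, even if the cost and a polyhedral constraint set are fixed.
\end{rem}

The lower bounds above use initial states that depend on $\eps$. The next result shows that slow convergence also occurs from a fixed initial state. The rate $k^{-3}$ corresponds to the exponent $\frac16$.

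\begin{prop}\label{prop:single}
Let $d=1$, $X=\calL$ and $\theta\in\calD_1$. For $x_0\in X_{\rm tp}$, put $m_k:=\sup_{N>k}\|x_N^*(k,x_0)\|$. Then $m_k\leq Ck^{-3}$ for $k\geq1$. If moreover $x_0\in\partial\calL\setminus\{0\}$, then $\limsup_{k\to\infty}k^3m_k>0$.
\end{prop}
\begin{proof}
For $i\leq k<N$, estimate \eqref{lip} gives $\gamma_k\leq\gamma_i+J_i\leq C\|\xi_i\|$. Summing squares over $k/2\leq i\leq k$, we obtain $k\gamma_k^2\leq CJ_{\lceil k/2\rceil}\leq Ck^{-5}$ by Proposition \ref{prop:upper}. This proves the first claim.

Now let $x_0\in\partial\calL\setminus\{0\}$ and put $s_l:=\sum_{l<i<N}\gamma_i$. Decreasing a positive $b_l$ preserves admissibility, so \eqref{VI} and \eqref{acute} give $b_l\leq2s_l$. For $0\leq l\leq N-2$ it follows that $\gamma_l\leq\gamma_{l+1}+b_l\leq3s_l$, and so $s_{l-1}\leq4s_l$. Consequently,
\begin{equation}\label{back}
0<\gamma_0\leq4^Ls_{L-1}\qquad\text{whenever }N>L\geq1.
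\end{equation}

We next claim that
\begin{equation}\label{align}
\tn{(l'-l)\theta}^2\leq s_l\qquad\text{if }l<l'\text{ and }b_l,b_{l'}>0.
\end{equation}
Put $\nu:=2-2\cos(\pi\tn{(l'-l)\theta})\geq4\tn{(l'-l)\theta}^2>0$, so that $a_l+a_{l'}-\nu e\in\calL$. If all $w_i$ were zero, then $x_0=\xi_N+\sum_ib_ia_i$ would be an interior point of $\calL$. Hence there is a last index $k$ with $w_k>0$. For small $t>0$, decrease $b_l$ and $b_{l'}$ by $t$, and decrease $w_k$ by $t\nu$. The new states satisfy $\wt\xi_i\in\xi_i+\calL$ for $i\leq k$ and for $i=N$, while $\wt\xi_i\in\wt\xi_N+\calL$ for $i>k$. So the new pair is admissible. By \eqref{VI} and \eqref{acute} we get $0\leq4ts_l-t\nu$, which proves \eqref{align}.

Suppose that $m_k=o(k^{-3})$. Let $c>0$ satisfy $\tn{q\theta}\geq c/q$ for all $q\geq1$. Choose $L$, independent of $N$, such that
\[
m_{l'}<\gamma_0\qquad\text{and}\qquad l'm_{l'}+\sum_{i>l'}m_i<(c/l')^2\qquad\text{for all }l'\geq L.
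\]
Assume that $b_{l'}>0$ for some $l'\geq L$. Since $\gamma_{l'}<\gamma_0$, there is a last $l<l'$ with $b_l>0$. Then $\gamma_i\leq\gamma_{l'}$ for $l<i\leq l'$, so $s_l<(c/l')^2$, contradicting \eqref{align}. Thus $b_i=0$ for $i\geq L$, and $\gamma_i$ is nondecreasing from time $L$ on. This gives $s_{L-1}\leq Nm_{N-1}$, which tends to zero as $N\to\infty$ and contradicts \eqref{back}.
\end{proof}

Our first example writes out the smallest polyhedral member of the family.

\begin{example}
Take $d=1$ and $X=\calP$, that is,
\[
A=\begin{bmatrix}\cos2\pi\theta&-\sin2\pi\theta&0\\ \sin2\pi\theta&\cos2\pi\theta&0\\0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}-\cos2\pi\theta&0\\-\sin2\pi\theta&0\\-1&1\end{bmatrix},
\]
with $\ell=\|x\|^2+\|u\|^2+2u_2$ and the constraints $|x_1|\leq x_3$, $u_1\geq0$, $u_2\geq0$.

If $\theta\in\calD_1$, for instance $\theta=(\sqrt5-1)/2$, then $N_\eps\asymp\eps^{-1/6}$. The upper bound is Theorem \ref{thm:iff}. For the lower bound, start at $\sqrt\eps\,a(\phi)$ with $\phi=N\theta$. The terminal constraint gives $f_\phi(\xi_N)\geq0$, and $\tn{i\theta-\phi}\geq c/N$ for $0\leq i<N$. By \eqref{waste}, the argument leading to \eqref{idle} applies with $c/N$ in place of $\rho(N)$. So the zero control is optimal as long as $N^3\sqrt\eps\leq4c^2$.

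If instead $\cos2\pi\theta=\frac35$ and $\sin2\pi\theta=\frac45$, then all data are rational. The number $\lambda=\chi(\theta)$ is not an algebraic integer, so it is not a root of unity and $\theta$ is irrational. Baker's theorem \cite[Theorem 3.1]{Ba} implies that $|\lambda^q-1|\geq q^{-C}$ for $q\geq2$, so $\omega(\theta)<\infty$. By Corollary \ref{cor:exp}, the turnpike exponent is
\[
\frac{\mu-1}{2\mu+2}\in\Big[\frac16,\frac12\Big),
\]
where $\mu=\omega(\theta)+1$ is the irrationality exponent of $\arctan(4/3)/\pi$. Finding the turnpike exponent of this problem is thus equivalent to finding $\mu$, whose value is, as far as we know, open.
\end{example}

In our family the stabilizing controls are proportional to $\|x_0\|$. This is not required in \cite{LG}, and without it the bound $O(1/\eps)$ can be attained.

\begin{example}
Let $x\in\R^2$, $u\in\R^3$, $x(k+1)=x(k)-(u_1(k),u_2(k))$ and $\ell=\|x\|^2+\|u\|^2+2u_3$. Take
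\[
g(x,u)=\max\Big\{x_2^2-x_1,\ x_1-1,\ \sqrt{4u_2^2+(u_1-u_3)^2}-u_1-u_3\Big\}.
\]
Then $S=X\times\mathcal U$, where $X=\{x_2^2\leq x_1\leq1\}$ and $\mathcal U$ is the convex cone $\{u_1,u_3\geq0,\ u_2^2\leq u_1u_3\}$. Let $X_{\rm tp}=X$. The reference is $(0,0)$. The KKT conditions hold there because $g(0,0)=0$ and $g\geq-2u_3$, so that $-\nabla\ell(0,0)\in\partial g(0,0)$. The control $(x_1,x_2,1)\in\mathcal U$ steers any $x\in X$ to the origin in one step, at cost at most $7$. So the hypotheses of \cite[Corollary 11(b)]{LG} hold. We claim that
\[
\Big\lfloor\frac1{6\eps}\Big\rfloor\leq N_\eps\leq\frac7\eps,\qquad0<\eps\leq\frac16.
\]
Only the lower bound remains to be shown. Let $r=\sqrt\eps$, $x_0=(r^2,r)$ and $N=\lfloor1/(6\eps)\rfloor$. For an admissible control and $k\leq N$, put $U=\sum_{i<k}u(i)\in\mathcal U$. The state constraint $(r-U_2)^2\leq r^2-U_1$ gives $0\leq U_1\leq2rU_2$. Together with $U_2^2\leq U_1U_3$, this yields $U_2\leq2rU_3$ and $U_1\leq4r^2U_3$. Hence
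\[
\|x(k)\|^2\geq\|x_0\|^2-2(r^2U_1+rU_2)\geq\|x_0\|^2-12r^2U_3.
\]
The total cost is therefore at least $N\|x_0\|^2+(2-12Nr^2)\sum_iu_3(i)\geq N\|x_0\|^2$. So the zero control is optimal, and $\|x(k)\|^2=\|x_0\|^2>\eps$ at all $N$ times.
\end{example}

In all the problems above, the stabilizing controls reach $u_e$ in finite time. Some condition on these controls is needed, although \cite[Assumption 1]{LG} only concerns the state.

\begin{example}
Let $A=\operatorname{diag}(\frac14,\frac12)$, $B=0$, $u\in\R$, $\ell=\|x\|^2+u^2$ and
\[
g(x,u)=\max\Big\{\sqrt{4x_2^2+(x_1-u)^2}-x_1-u,\ x_1-1,\ u-1\Big\},
\]
so that $S=\{x_2^2\leq x_1u,\ x_1,u\in[0,1]\}$. The problem is detectable, and the KKT conditions hold at $(0,0)$ with zero multipliers. The control $u\equiv1$ is admissible from every $x_0\in X$ and gives $\|x(k)\|\leq2^{-k}\|x_0\|$. However, from $x_0=(1,1)$ it is the only admissible control. So for $X_{\rm tp}=X$ we have $N_\eps=\infty$ whenever $\eps\leq1$.

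Thus \cite[Lemma 10 and Corollary 11]{LG} do not hold as stated: the projected control used in the proof of that lemma need not be admissible. The argument there is valid if the stabilizing controls also converge to $u_e$ with a common exponential bound, which is automatic when $B$ is injective.
\end{example}

\end{document}
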